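# Learning equiprobable maps of a noiseless signal from noisy inputs with a two-phase sign rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of $N$ neurons receives noise-added scalar inputs and noise-only samples, and has to learn an equiprobable map of the noiseless signal. We analyze an online sign rule that uses no deconvolution step and no estimate of the noise density. Suppose that the noise is Gaussian or, more generally, has a symmetric Pólya frequency density with a Gaussian component. Then, with a suitably decreasing learning rate, the weights converge almost surely from every initial state. If the signal has $N$ equiprobable levels, the weights converge to those levels, whatever their spacing and whatever the noise strength. For an arbitrary signal, the limit reproduces the distribution function of the noisy input to within $1/(2N)$, and this constant is sharp. Exact recovery extends to any bounded noise after symmetrization and sufficiently strong dithering. With an additional linear rule, it also extends to vector levels with distinct first coordinates.

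When the neurons also adapt their radii, the averaged rule descends the Cramér distance. We prove that every local minimum of this distance is global when the input is an equal-weight mixture of $N$ univariate Gaussians with arbitrary means and positive variances.

## 1 Introduction

Linsker (1989) proposed that ordered maps be formed by maximizing mutual information. Van Hulle (1997) asked for a map that is maximally informative about *noiseless* inputs, although training provides only noise-added inputs and samples of the noise. He reduced this to finding an equiprobable quantization of the clean signal. His procedure trains one map on each available source with the Maximum Entropy learning Rule (MER). It then combines the two maps, either by numerical deconvolution or by a subtraction of variances that is exact for Gaussians. This leaves open whether a single online rule can solve the problem with a guarantee.

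The obstacle is that fitting weights through noise is a mixture problem. Even for three equiprobable levels in Gaussian noise, the likelihood has bad local maxima. With $N$ levels, randomly initialized EM with equal mixing weights can fail with probability $1-e^{-cN}$ (Jin *et al.*, 2016).

Positive results are known in more restricted settings. Alon *et al.* (2021) treat a kernel distance for two symmetric components. Zhou *et al.* (2025) treat separated components fitted by an over-parameterized model. The closest work is the preprint *Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). It proves that population EM converges globally for finite mixtures with a known common variance, and it uses the variation-diminishing property of the Gaussian, as we do. Zhang (2023) fits Gaussian mixtures with the Cramér distance and points out the lack of a loss with a global guarantee.

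The ingredients of our rule are familiar. It has a learning and an unlearning phase (Ackley *et al.*, 1985; Linsker, 1992). It performs minimum-distance fitting (Choi and Bulgren, 1968) by adding noise to samples of the model (Vashistha *et al.*, 2026). Our contribution is the analysis of its equilibria, which rests on the equiprobability of the neurons. There are three main results, all for scalar inputs:

- With $N$ equiprobable levels and an unknown noise from the class defined below, the only stable state is the correct one (Proposition 3).
- For the same noise class and any signal, every stable state fits the noisy distribution function to within $1/(2N)$ (Proposition 5).
- For equal-weight Gaussian mixtures with unknown means *and unknown, unequal variances*, the Cramér distance has no spurious local minima (Proposition 9).

## 2 Two-Phase Learning Rule

The input is $v=s+n$, where the clean signal $s$ has distribution function $F_s$ and the independent noise $n$ has density $\kappa$. The neurons have weights $w_1,\dots,w_N\in\mathbb R$.

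At step $t$ we draw an input $v$, a noise-only sample $n'$, and two uniformly distributed neurons $i$ and $j$. All draws are independent. Neuron $j$ generates the synthetic input $\hat v=w_j+n'$, and neuron $i$ is updated:

$$\Delta w_i=\eta_t\,[\,\mathrm{Sgn}(v-w_i)-\mathrm{Sgn}(\hat v-w_i)\,],\qquad \eta_t=\eta_0t^{-\alpha},\quad \eta_0>0,\quad \tfrac34<\alpha\le1. \tag{1}$$

The rule treats all neurons alike. The topographic map is obtained by listing them in order of increasing weight.

We call the noise **admissible** if it is distributed as

$$\sigma g+\sum_k\delta_k\ell_k,\qquad \sigma>0,\quad \sum_k\delta_k^2<\infty, \tag{2}$$

where $g$ is standard normal, the $\ell_k$ are standard Laplace variables, and all are independent. These are the symmetric Pólya frequency densities with a Gaussian component (Schoenberg, 1951). The rule does not need the parameters in eq. (2).

Other noises can be brought into this class by preprocessing. From each of $v$ and $n'$, subtract a fresh noise-only sample (symmetrization) and add a fresh Gaussian variable (dithering). An arbitrarily weak dither suffices for Laplace, logistic, exponential and Gumbel noise. The symbols $v$ and $\kappa$ then refer to the preprocessed input and noise.

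Let $F_w$ be the distribution function with mass $1/N$ at each weight, and put

$$D=F_w-F_s,\qquad G=\kappa*D=F_{\hat v}-F_v. \tag{3}$$

Thus $D$ is the error for the clean signal and $G$ is the observable error. The expected update of $w_i$ is $(2\eta_t/N)\,G(w_i)$. For symmetric $\kappa$ with distribution function $K$, this equals $-\eta_t\,\partial E/\partial w_i$, where

$$E(w)=\frac2N\sum_i\int_0^{w_i}\Big(F_v(x)-\frac12\Big)dx-\frac1{N^2}\sum_{i,j}\int_0^{w_i-w_j}\Big(K(x)-\frac12\Big)dx. \tag{4}$$

We call $w$ a **stable equilibrium** if

$$G(w_i)=0\ \text{ for all } i,\qquad G'(w_i)\le0\ \text{ whenever } w_i=w_j \text{ for some } j\ne i. \tag{5}$$

When $w_i=w_j$, the second derivative of $E$ in the direction that moves them apart at unit speeds is $-4G'(w_i)/N$. Hence every local minimum of $E$ satisfies eq. (5).

In Appendix 1 we show that, for any symmetric noise with a Gaussian component, rule (1) converges almost surely to a stable equilibrium. No assumption is made on the signal or the initial weights.

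## 3 Mutual Information Maximization

As in Van Hulle (1997), we measure performance by the mutual information between the map's response $y$ to a noiseless input and the desired, equiprobable response $x$.

**Signals with $N$ levels.** Let $s$ take the values $a_1,\dots,a_N$ with probability $1/N$ each, and let the noise be admissible. In Appendix 2 we show that the stable equilibria are exactly the permutations of $(a_1,\dots,a_N)$. The rule therefore finds the levels almost surely, with no separation condition and no spare neurons. If the levels are distinct and the nearest weight responds, then eventually $y=x$. The mutual information then equals its maximum, $\log N$.

Appendix 3 gives two extensions. The first covers any noise confined to an interval of length $R$, such as uniform noise. It suffices to symmetrize and to dither with variance $\sigma^2>2NR^2$. The second covers vector inputs. In particular, it recovers $N$ distinct equiprobable points of $\mathbb R^d$ in Gaussian noise of unknown nonsingular covariance.

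**Arbitrary signals.** For admissible noise and any $F_s$, every stable equilibrium satisfies

$$\sup_x|F_{\hat v}(x)-F_v(x)|<\frac1{2N}. \tag{6}$$

The right-hand side is the least error with which $N$ equal masses can approximate a continuous distribution function when there is no noise. The bound does not depend on the noise strength or on the range, tails or smoothness of the signal.

Suppose also that $s$ has a density bounded by $B$. Then eq. (6) implies

$$\sup_x|F_w(x)-F_s(x)|\le\epsilon_N:=\inf_{T>0}\Big(\frac1{N\hat\kappa(T)}+\frac{24B}{\pi T}\Big), \tag{7}$$

where $\hat\kappa$ is the characteristic function of the noise. We have $\epsilon_N\to0$ as $N\to\infty$. For Gaussian noise and $N\ge2$,

$$\epsilon_N\le N^{-1/2}+\frac{24B\sigma}{\pi\sqrt{\ln N}}.$$

Let $M$ divide $N$, and form $M$ quantization intervals by cutting at the ordered weights of ranks $N/M,\,2N/M,\dots,(M-1)N/M$. The response $y$ differs from that of the ideal $M$-level quantizer with probability at most $(M-1)\epsilon_N$. For fixed $M$, the mutual information therefore tends to $\log M$, uniformly over all stable equilibria (Corollary 1).

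## 4 Adaptive Radii

Now give each neuron a radius $r_i$ as well as a weight, as in kernel-based maps (Van Hulle, 1998). With independent standard normal $g$ and $g'$, put $u=w_i+r_ig$ and $\hat v=w_j+r_jg'$. The rule becomes

$$\Delta w_i=\eta\,e,\qquad \Delta r_i=\eta\,e\,g,\qquad e=\mathrm{Sgn}(v-u)-\mathrm{Sgn}(\hat v-u). \tag{8}$$

Write $\tau_i=r_i^2$. Let $\Phi_\tau$ be the centered Gaussian distribution function of variance $\tau$, with $\Phi_0$ the unit step. For nonzero radii, the average of eq. (8) is gradient descent on the squared Cramér distance

$$L=\int\Big(\frac1N\sum_i\Phi_{\tau_i}(x-w_i)-F_v(x)\Big)^2dx. \tag{9}$$

Suppose that $v$ is an equal-weight mixture of $N$ Gaussians with arbitrary means and positive variances. In Appendix 4 we show that every local minimum of $L$ equals the true parameters, up to their order.

This covers two situations. In the first, $N$ levels are corrupted by Gaussian noise whose strength depends on the level. The weights at any local minimum are then the clean levels. In the second, the clean signal is itself an equal-weight Gaussian mixture, and the noise is additive and Gaussian. Subtracting the noise variance from each $\tau_i$ then gives the clean distribution exactly. For $N=1$ this is Van Hulle's subtraction of variances.

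## 5 Scope of the Results

Equiprobability cannot be dropped. Give two neurons the masses $0.4$ and $0.6$, and let the signal have mass $0.6$ at $0$ and $0.4$ at $1$. Then $\int D^2$ has a strict local minimum of value $0.04$ at $w=(0,1)$, while it vanishes at $w=(1,0)$. A spurious minimum persists when $D$ is smoothed by weak noise.

The convergence results are asymptotic, and we give no bound on the number of steps. Arbitrary signals are treated only in one dimension and for admissible noise. For such signals we do not claim that the stable equilibrium is unique or that its weights are distinct. For rule (8) we prove the absence of spurious minima, but not the convergence of the stochastic iteration.

## Appendix 1: Convergence of the Rule

The two parts of the proof adapt arguments of Tadić (2015) and Pemantle (1990), respectively.

**Proposition 1:** Let $\kappa$ be the convolution of a symmetric probability distribution with a centered Gaussian of positive variance. For every $F_s$ and every initial state, rule (1) converges almost surely to a stable equilibrium.

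**Proof:** The function $E$ is real analytic and has a bounded Hessian. For every $\epsilon>0$, its first term is at least $(1-\epsilon)N^{-1}\sum|w_i|-C_\epsilon$. The subtracted term is at most $(N-1)N^{-2}\sum|w_i|$. Taking $\epsilon=1/(2N)$ shows that $E\to\infty$ as $|w|\to\infty$.

*Convergence to an equilibrium.* Write the rule as
$$w^{t+1}=w^t-\eta_t\nabla E(w^t)+\eta_t\xi_t,$$
with bounded martingale differences $\xi_t$. Choose $\beta$ with $1-\alpha<\beta<\alpha-\frac12$. The series $\sum t^\beta\eta_t\xi_t$ converges almost surely. Summation by parts then gives $e_t:=\sum_{k\ge t}\eta_k\xi_k=O(t^{-\beta})$.

Fix such a sample path, and put $z^t=w^t+e_t$ and $\gamma_t=|\nabla E(z^t)|$. Then
$$z^{t+1}=z^t-\eta_t\big(\nabla E(z^t)+O(t^{-\beta})\big),$$
and for large $t$,
$$E(z^{t+1})\le E(z^t)-\tfrac12\eta_t\gamma_t^2+C\eta_tt^{-2\beta}.$$

Let $b_t=C\sum_{k\ge t}\eta_kk^{-2\beta}=O(t^{1-\alpha-2\beta})$. The sequence $E(z^t)+b_t$ is eventually nonincreasing. Hence $z^t$ is bounded and $E(z^t)$ has a limit $E_\infty$. For large $t$, the numbers $u_t=E(z^t)-E_\infty+b_t$ satisfy $u_t\ge0$ and $u_t-u_{t+1}\ge\frac12\eta_t\gamma_t^2$.

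By the inequality of Łojasiewicz (1965), $|E-E_\infty|^\theta\le C|\nabla E|$ near the compact set $\{E=E_\infty\}$, for every $\theta<1$ sufficiently close to $1$. Since $\alpha+2\beta-1>1-\alpha$, we can choose $\theta$ so that also $\sum\eta_tb_t^\theta<\infty$. Now $u_t^\theta\le C(\gamma_t+b_t^\theta)$, and concavity gives

$$u_t^{1-\theta}-u_{t+1}^{1-\theta}\ \ge\ c\,\eta_t\frac{\gamma_t^2}{\gamma_t+b_t^\theta}\ \ge\ c\,\eta_t(\gamma_t-b_t^\theta).$$

Summing yields $\sum\eta_t\gamma_t<\infty$. Since also $\sum\eta_tt^{-\beta}<\infty$, the sequence $z^t$ converges, and so does $w^t$. The limit is a critical point because $\sum\eta_t=\infty$.

*Stability of the limit.* Fix $i\ne j$ and put $\delta=w_i-w_j$. Let $\mathcal B$ be a ball of weight vectors throughout which $G'>0$ on the segment from $w_i$ to $w_j$. Countably many such triples $(i,j,\mathcal B)$ cover all unstable equilibria. It therefore suffices to show that, for each $t_0$, the event
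$$A=\{w^t\in\mathcal B\text{ for all }t\ge t_0,\ \text{ and }\delta_t\to0\}$$
has probability zero.

While $w^t\in\mathcal B$, the conditional mean of $\Delta\delta$ has the sign of $\delta$, and $|\Delta\delta|\le2\eta_t$. The two signs in eq. (1) differ with probability at least $\min(F_v(w_i),1-F_v(w_i))$, which is bounded below on $\mathcal B$. So the conditional mean of $(\Delta\delta)^2$ is at least $c\eta_t^2$.

Condition on the past at a large time $t$. Put $V=\sum_{k\ge t}\eta_k^2$ and $\epsilon^2=c/8$, and note that $2\eta_t\le\epsilon\sqrt V$. Let $T\ge t$ be the first time at which $w\notin\mathcal B$ or $|\delta|\ge\epsilon\sqrt V$. Before $T$, the conditional increment of $\delta^2$ at step $k$ is at least $c\eta_k^2$. Hence
$$cV\,P(T=\infty)\le4\epsilon^2V,$$
which gives $P(T=\infty)\le\frac12$.

Suppose that $\delta_T\ge\epsilon\sqrt V$; the other sign is symmetric. As long as $\delta>0$ and $w\in\mathcal B$, the increments of $\delta$ dominate those of a martingale of total variance at most $4V$. By the one-sided Kolmogorov inequality, this martingale ever falls by $\frac12\epsilon\sqrt V$ with probability at most $16/(16+\epsilon^2)$.

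Thus the conditional probability of $A$ is bounded away from $1$, uniformly in large $t$. Lévy's zero-one law gives $P(A)=0$. QED.

## Appendix 2: Properties of the Stable Equilibria

A function has $m$ *sign changes* if $m+1$ is the largest number of increasing points at which its values are nonzero and alternate in sign. The zero function has none. The property of having at most $m$ sign changes is preserved under pointwise limits.

A density $\rho$ is $TP_r$ if $\det[\rho(y_j-x_i)]\ge0$ for all increasing $k$-tuples $x$ and $y$ with $k\le r$. Let $\mathcal P$ be the class of densities of $\sigma g+\sum\delta_k(e_k-1)$. Here $\sigma>0$, $\sum\delta_k^2<\infty$, and the $e_k$ are standard exponential variables, with all variables independent. This class is closed under reflection and contains the admissible densities. We use two classical facts.

- Every $\rho\in\mathcal P$ is $TP_r$ for all $r$ (Schoenberg, 1951).
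- If $\rho$ is $TP_r$ and a bounded measurable $f$ has $m<r$ sign changes, then $\rho*f$ has at most $m$. If $f$ is piecewise continuous and $\rho*f$ has exactly $m$, their signs occur in the same order (Karlin, 1968, Ch. 5, Theorem 3.1).

We need the standard refinement that counts multiple zeros.

**Proposition 2:** Let $\rho\in\mathcal P$, let $f$ be bounded and measurable with $m$ sign changes, and suppose that $u=\rho*f\not\equiv0$. Then $u$ has at most $m$ real zeros, counted with multiplicity. If $f$ is piecewise continuous and there are exactly $m$, then the sign of $u$ near $+\infty$ is the last sign of $f$.

For $m<r$, the same holds for any density with a Gaussian component that remains $TP_r$ when the variance of that component is slightly reduced.

**Proof:** Reduce the Gaussian variance of $\rho$ by $\epsilon$, and call the resulting convolution $u_\epsilon$. It is analytic in $(x,\epsilon)$ and solves the backward heat equation. At a zero $x_0$ of $u$ of order $k$, the functions $\epsilon^{-k/2}u_\epsilon(x_0+\sqrt\epsilon\,y)$ therefore tend to a nonzero multiple of the Hermite polynomial $He_k(y)$. This polynomial has $k$ simple real zeros.

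So, for small $\epsilon$, each zero of $u$ in a given bounded interval produces as many sign changes of $u_\epsilon$ as its order. The sign at any fixed point where $u\neq0$ is unchanged. Apply the second fact above to $u_\epsilon$. QED.

Consider now a stable equilibrium with $G\not\equiv0$. The function $D$ is nonincreasing between the weights, so it has finitely many sign changes. By Proposition 2, $G$ has finitely many zeros. List them with multiplicity as $p_1\le\dots\le p_q$, and let $\omega=\pm1$ be the sign of $G$ near $+\infty$.

Call the entry $p_k$ *rising* if $\omega(-1)^{q-k}=1$, and *falling* otherwise. The labels alternate, and a simple zero is falling exactly when $G'<0$ there. A multiple zero has entries of both kinds. Hence eq. (5) implies:

> $(*)$ Every weight occurs in the list. A position shared by two or more neurons occurs as a falling entry.

**Proposition 3:** Let the noise be admissible, and let $s$ have mass $1/N$ at each of $a_1,\dots,a_N$, repetitions being allowed. Then the stable equilibria are exactly the permutations of $(a_1,\dots,a_N)$. Rule (1) converges almost surely to one of them.

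**Proof:** These permutations are stable, since $G\equiv0$ there. Conversely, $G\equiv0$ implies $D\equiv0$ by Fourier transformation. Assume therefore that some stable equilibrium has $G\not\equiv0$.

The function $ND$ is integer-valued, vanishes near $\pm\infty$, and has total variation at most $2N$. So it has at most $N-1$ sign changes. By Proposition 2, there are points $x_0<\dots<x_q$ such that $D(x_k)$ has the sign $\omega(-1)^{q-k}$. (If $D$ has more than $q$ sign changes, either final sign can be arranged.)

If $p_k$ is rising, then $ND$ increases by at least $2$ from $x_{k-1}$ to $x_k$. The interval $(x_{k-1},x_k]$ thus contains two neurons. If they coincide, the interval contains a falling entry by $(*)$. Otherwise it contains two consecutive entries of the list, one of which is falling.

If $p_1$ is falling, then $D(x_0)>0$. Some weight is then at most $x_0$, so $p_1\le x_0$. If $p_q$ is falling, then $D(x_q)<0$. Some weight then exceeds $x_q$, so $p_q>x_q$.

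The falling entries found in this way lie in disjoint intervals. Therefore
$$\#\text{falling}\ \ge\ \#\text{rising}+\mathbb 1[p_1\text{ falling}]+\mathbb 1[p_q\text{ falling}].$$
In a nonempty alternating list, however, the left-hand side is exactly one less than the right-hand side. This is a contradiction. The last assertion follows from Proposition 1. QED.

For an arbitrary signal, $ND$ is no longer integer-valued. We compare $G$ instead with a bounded function that has the same zeros.

An admissible noise is the difference of two independent variables with a common density $\rho\in\mathcal P$. Thus $\kappa=\tilde\rho*\rho$, where $\tilde\rho(x)=\rho(-x)$. The construction below uses the determinantal integrals of de Bruijn (1955).

**Proposition 4:** For any $p_1<\dots<p_q$ there is a step function
$$S=(-1)^q+\sum_k\zeta_k\mathbb 1_{[p_k,\infty)},\qquad S(+\infty)=1,\qquad (-1)^{q-k}\zeta_k\ge2,$$
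such that $h=\rho*S$ satisfies $|h|\le1$, and $\Psi=\tilde\rho*h$ vanishes at every $p_k$.

If the points tend to a list with repetitions, then $h$ converges uniformly. The limiting $\Psi$ vanishes on that list with multiplicity, and satisfies $|\Psi|\le1$ and $\Psi(+\infty)=1$.

**Proof:** Define the antisymmetric function
$$Z(p)=\int_{y_1<\dots<y_q}\det[\rho(y_j-p_i)]\,dy,\qquad Z(\emptyset)=1.$$
For increasing $p$ the integrand is nonnegative. It is not identically zero, since distinct translates of $\rho$ are linearly independent. Dividing it by $Z(p)$ gives the density of a random vector $Y_1<\dots<Y_q$. Put
$$h(y)=\mathbb E\prod_j\mathrm{Sgn}(y-Y_j).$$
Then $|h|\le1$, $h(+\infty)=1$ and $h(-\infty)=(-1)^q$.

Expand the determinant in $Z(p_1,\dots,p_q,x)$ along its last row. The cofactor of the column with variable $y$ carries one minus sign for each other variable that exceeds $y$. Hence
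$$\frac{Z(p_1,\dots,p_q,x)}{Z(p_1,\dots,p_q)}=\int\rho(y-x)h(y)\,dy=\Psi(x). \tag{10}$$
It follows that $\Psi(p_k)=0$. Since $|\Psi|\le1$, it also follows that adding a point never increases $|Z|$. In particular, $Z(p)\le Z(p\setminus p_k)$.

The product defining $h$ jumps by $2(-1)^{q-k}$ at $Y_k$. So $h'(y)$ is the sum over $k$ of $2(-1)^{q-k}$ times the density of $Y_k$ at $y$. Moving column $k$ of the determinant to the last position absorbs the sign. The $q$ terms then combine into one integral over all increasing $(q-1)$-tuples. Expanding along the last column gives
$$h'(y)=\sum_k\zeta_k\,\rho(y-p_k),\qquad \zeta_k=2(-1)^{q-k}\frac{Z(p\setminus p_k)}{Z(p)}. \tag{11}$$
This proves the first statement.

For the second, replace row $i$ by the divided difference of $\rho(y-\cdot)$ at $p_1,\dots,p_i$. This divides the determinant by a positive constant, so it leaves the law of $Y$ unchanged.

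All derivatives of $\rho$ are integrable, so the new rows converge in $L^1$ as points merge. The limiting rows are linearly independent, because their Fourier transforms are $\hat\rho$ times independent exponential polynomials. Hence the law of $Y$ converges in total variation to a probability law. It follows that $h$ converges uniformly, and that $\Psi$ converges with all its derivatives. Rolle's theorem gives the multiplicities. QED.

**Proposition 5:** For admissible noise and an arbitrary signal distribution, every stable equilibrium satisfies $\sup|G|<1/(2N)$. No smaller constant is valid for all signals and admissible noises.

**Proof:** Assume that $G\not\equiv0$, and take its labeled list of zeros. At each position occupied by a neuron, keep one entry fixed. If the position is shared, choose a falling entry, which is possible by $(*)$. Move the other entries slightly, preserving their order, so that the list becomes strictly increasing.

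Let $S$ be the step function of Proposition 4 for this perturbed list. For $\theta\ge1/(2N)$, put
$$f=D-\theta\omega S.$$
At a rising point, $F_w$ jumps by at most $1/N$, while $\theta\omega S$ jumps by at least $2\theta\ge1/N$. Neither function has a jump outside the list, and $-F_s$ is nonincreasing. Therefore *$f$ can increase only at the falling points.*

Consider the alternating sequence $-\omega(-1)^{q-k}$, $k=0,\dots,q$. Its first and last terms are the signs of $f$ near $-\infty$ and $+\infty$. It passes from minus to plus once for each falling point, and $f$ can do so no more often. Hence $f$ has at most $q$ sign changes.

The same bound holds for $\rho*f=\rho*D-\theta\omega h$, and for $h=\rho*S$. Both bounds persist when the perturbation tends to zero. From now on, $h$ and $\Psi$ denote the limits, which do not depend on $\theta$.

Apply Proposition 2 with the density $\tilde\rho$. Each of $\Psi$ and $G-\theta\omega\Psi$ has at most $q$ zeros, counted with multiplicity. (Neither vanishes identically, since their limits at $+\infty$ are $1$ and $-\theta\omega$.) Both vanish on the list $p_1,\dots,p_q$, so they have no other zeros. In particular, $\omega\Psi$ has the same sign as $G$ everywhere.

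Suppose that $|G(x)|\ge1/(2N)$ at some point $x$. Then
$$\theta=\frac{|G(x)|}{|\Psi(x)|}\ge\frac1{2N},$$
and $x$ is an additional zero of $G-\theta\omega\Psi$. This is impossible. Since $G$ tends to zero at $\pm\infty$, the strict bound on its supremum follows.

For sharpness, fix a continuous $F_s$ and take Gaussian noise with $\sigma\to0$. Across $[w_1-\sqrt\sigma,\,w_1+\sqrt\sigma]$, the function $F_{\hat v}$ increases by at least $1/N-o(1)$, while $F_v$ increases by $o(1)$, uniformly in $w$. Hence $\sup|G|\ge1/(2N)-o(1)$ for all weight vectors. QED.

**Corollary 1:** Let the noise be admissible, and let $s$ have a density bounded by $B$. Then every stable equilibrium satisfies eq. (7), and the $M$-level response of Section 3 satisfies $P(y\ne x)\le(M-1)\epsilon_N$. For fixed $M$, its mutual information with $x$ tends to $\log M$ as $N\to\infty$.

**Proof:** Let $J_T$ be the Fejér density, with Fourier transform $(1-|\xi|/T)_+$. Esseen's smoothing inequality (Feller, 1971, XVI.3, Lemma 1) gives
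$$\sup|D|\le2\sup|J_T*D|+\frac{24B}{\pi T}.$$

The entire function
$$\frac1{\hat\kappa(\xi)}=e^{\sigma^2\xi^2/2}\prod_k(1+\delta_k^2\xi^2)=\sum_jc_j\xi^{2j}$$
has coefficients $c_j\ge0$. Put $k_T=\sum_j(-1)^jc_jJ_T^{(2j)}$. Bernstein's inequality $\|J_T^{(2j)}\|_1\le T^{2j}$ gives $\|k_T\|_1\le1/\hat\kappa(T)$. Since $J_T*D=k_T*G$, Proposition 5 yields eq. (7).

The $i$-th smallest weight then satisfies $|F_s(w_{(i)})-i/N|\le\epsilon_N$. So each of the $M-1$ thresholds misclassifies a probability mass of at most $\epsilon_N$. Fano's inequality gives the last assertion. QED.

## Appendix 3: Bounded Noise and Vector Inputs

**Proposition 6:** Let $\kappa$ be the convolution of a symmetric probability distribution $\nu$ on $[-R,R]$ with a centered Gaussian of variance $\sigma^2>2NR^2$. Then $\kappa$ is $TP_N$, and the conclusions of Proposition 3 hold for this noise.

**Proof:** Rescale so that $\sigma=1$. By Karlin (1968, Ch. 2, Theorem 2.6), $\kappa$ is $TP_N$ if the determinants $\det[\partial_x^i\partial_y^j\kappa(x-y)]_{0\le i,j<k}$ are everywhere positive for $k\le N$.

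For fixed $t$ we have
$$\kappa(t+a-b)=e^{-ta-a^2/2}\,e^{tb-b^2/2}\int e^{ab+z(a-b)}\,d\nu_t(z),$$
where $\nu_t$ is a nonzero positive measure on $[-R,R]$. The two prefactors do not change the determinants at $a=b=0$.

Define the orthonormal Hermite functions by
$$\sum_i\psi_i(x)\frac{a^i}{\sqrt{i!}}=(2\pi)^{-1/4}e^{-x^2/4+xa-a^2/2}.$$
A Gaussian integral gives
$$\partial_a^i\partial_b^j\,e^{ab+z(a-b)}\Big|_{a=b=0}=\sqrt{i!\,j!}\;e^{z^2/2}\int\psi_i(x+z)\psi_j(x-z)\,dx.$$

Let $\psi$ be a real combination of $\psi_0,\dots,\psi_{N-1}$ with $\|\psi\|_2=1$. Since $2\psi_i'=\sqrt i\,\psi_{i-1}-\sqrt{i+1}\,\psi_{i+1}$, we have $\|\psi'\|_2^2\le N$. Hence, for $|z|\le R$,
$$\int\psi(x+z)\psi(x-z)\,dx=1-\tfrac12\|\psi(\cdot+z)-\psi(\cdot-z)\|_2^2\ \ge\ 1-2Nz^2>0.$$
After integration against $\nu_t$, the matrices of derivatives thus have positive quadratic forms. Their determinants are therefore positive.

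The inequality $\sigma^2>2NR^2$ survives a slight reduction of $\sigma$, so Proposition 2 holds for $m\le N-1$. The proof of Proposition 3 uses only this case, together with the fact that $\hat\kappa\ne0$ almost everywhere. Proposition 1 applies as well. QED.

For vector inputs, write $v=(v_1,v_2)\in\mathbb R\times\mathbb R^{d-1}$, and give neuron $i$ the weight $(w_i,z_i)$. Put $\hat v=(w_j,z_j)+n'$. Update $w_i$ by applying eq. (1) to the first coordinates, and update $z_i$ by

$$\Delta z_i=\eta_t\big[e^{-(v_1-w_i)^2}v_2-e^{-(\hat v_1-w_i)^2}\hat v_2\big]. \tag{12}$$

**Corollary 2:** Let $s$ be uniform on $N$ points $(a_j,b_j)$ with distinct $a_j$. Let the noise $(n_1,n_2)$ have finite variance and an admissible first coordinate. Then, from every initial state, the weights converge almost surely to these points in some order.

**Proof:** By Proposition 3, $w$ converges to a permutation of $a$. Fix one permutation and relabel the points accordingly. Put
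$$\phi(u)=\mathbb E\,e^{-(u+n_1)^2},\qquad \chi(u)=\mathbb E\big[e^{-(u+n_1)^2}n_2\big].$$
The expected update of $z_i$ is
$$\frac{\eta_t}{N^2}\sum_j\big[\phi(a_j-w_i)b_j+\chi(a_j-w_i)-\phi(w_j-w_i)z_j-\chi(w_j-w_i)\big].$$
In vector form, this is $\eta_t[-A(w)(z-b)+r(w)]$, where $A$ and $r$ are continuous and $r(a)=0$. The matrix $A(a)=N^{-2}[\phi(a_j-a_i)]$ is positive definite, because $\hat\phi>0$ and the $a_j$ are distinct.

Start at a deterministic time, and stop when $w$ leaves a compact neighborhood of $a$ on which $A$ is positive definite. The martingale increments $\xi_t$ have conditional variance at most $C(1+|z-b|^2)$. Before stopping, and for large $t$, the conditional mean of $|z^{t+1}-b|^2$ is therefore at most
$$(1-c\eta_t)|z^t-b|^2+C\eta_t.$$
So the second moments before stopping are bounded, and the stopped series $\sum\eta_t\xi_t$ converges almost surely. Let $e_t$ be its tail.

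On paths that never stop and have $w\to a$, the vector $y^t=z^t-b+e_t$ satisfies
$$y^{t+1}=(I-\eta_tA(w^t))\,y^t+o(\eta_t).$$
Hence $y^t\to0$ and $z^t\to b$. Countably many choices of permutation and starting time cover almost all paths. QED.

For distinct points, a random rotation of the coordinates makes the $a_j$ distinct almost surely. Nonsingular Gaussian noise has an admissible first coordinate after any rotation.

## Appendix 4: Local Minima with Adaptive Radii

Kalai *et al.* (2010) bounded the number of zeros of a combination of Gaussian densities by inserting the components one at a time along the heat flow. We apply that idea to distribution functions. Because the masses are equal, we can count the crossings of *all integer levels together*, and each new component then adds only one crossing.

We write $\varphi_\tau$ for the density of $\Phi_\tau$.

**Proposition 7:** Let $U(x)=\sum_{k=1}^m\epsilon_k\Phi_{\tau_k}(x-\mu_k)$, with $\epsilon_k=\pm1$ and $\tau_k>0$. Let $c(U)$ be the sum, over all integers $l$, of the number of sign changes of $U-l$. Then $c(U)\le m-1$.

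In particular, the difference of the distribution functions of two equal-weight mixtures of $N$ Gaussians has at most $2N-1$ sign changes.

**Proof:** The case $m=1$ is clear, and we proceed by induction. The inequality $c(U)\ge m$ would be witnessed by finitely many strict inequalities, so it would survive a small change of the parameters. We may therefore assume that the $\tau_k$ are distinct, with $\tau_m$ the smallest. Then
$$U=\varphi_{\tau_m}*U_1,\qquad U_1=U_0+\epsilon_m\mathbb 1_{[\mu_m,\infty)},\qquad U_0(x)=\sum_{k<m}\epsilon_k\Phi_{\tau_k-\tau_m}(x-\mu_k).$$
The function $U_0$ is analytic and nonconstant. After a small change of $\mu_m$, we may assume that $U_0(\mu_m)$ is not an integer.

Away from $\mu_m$, the functions $U_0$ and $U_1$ cross integer levels at the same points. The unit jump at $\mu_m$ crosses exactly one integer level. Hence $c(U_1)=c(U_0)+1\le m-1$. Gaussian convolution does not increase the number of sign changes at any level, so $c(U)\le c(U_1)$. QED.

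To handle neurons with identical parameters, we need to know in which directions a cluster of them can move. Define polynomials $P_k$ by
$$\sum_kP_k(a,b)\frac{z^k}{k!}=e^{az+bz^2/2}.$$
For $b\ge0$, $P_k(a,b)$ is the $k$-th moment of a Gaussian with mean $a$ and variance $b$. We also allow $b<0$.

**Proposition 8:** For every $r\ge1$, the map $(\mathbb R^2)^r\to\mathbb R^{2r}$ given by
$$m_k=\sum_{i=1}^rP_k(a_i,b_i),\qquad k=1,\dots,2r,$$
is onto.

**Proof:** The map depends only on the unordered collection of the $r$ points $(a_i,b_i)$, counted with repetitions. Regard these points as the complex roots of a monic polynomial. Its coefficients identify the space of collections homeomorphically with $\mathbb C^r=\mathbb R^{2r}$. We claim that the induced continuous map is injective.

Suppose that two collections have the same $m_1,\dots,m_{2r}$. Add the same large constant to all their $b_i$. By the generating function, this preserves the equalities. We obtain two equal-weight Gaussian mixtures with the same first $2r$ moments.

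Integration by parts shows that the difference of their distribution functions is orthogonal to all polynomials of degree at most $2r-1$. By Proposition 7, it has at most $2r-1$ sign changes. Multiplying it by a polynomial with the same sign changes and integrating shows that it vanishes. Finite Gaussian mixtures are identifiable (Teicher, 1963), so the two collections coincide.

By invariance of domain, the image is open. It contains $0$. The substitution $(a_i,b_i)\mapsto(\lambda a_i,\lambda^2b_i)$ multiplies $m_k$ by $\lambda^k$. Hence the image is all of $\mathbb R^{2r}$. QED.

**Proposition 9:** Let $F_v$ be an equal-weight mixture of $N$ Gaussians with arbitrary means and positive variances, repetitions being allowed. At every local minimum of $L$ over $w\in\mathbb R^N$ and $\tau\in[0,\infty)^N$, the pairs $(w_i,\tau_i)$ are the true means and variances, up to order.

**Proof:** Consider a local minimum, and let $H$ be the function that is squared in eq. (9).

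*All variances are positive.* Suppose that $r\ge1$ neurons have parameters $(\mu,0)$. Then $H$ jumps upward by $r/N$ at $\mu$. Giving one of these neurons the variance $\epsilon^2$ changes $L$ by
$$\frac{2\epsilon}{N^2}\int_0^\infty\big[\Phi_1(-u)^2-r\,\Phi_1(-u)\big]du+o(\epsilon).$$
This is negative for small $\epsilon>0$, which is a contradiction.

*A cluster of $r$ neurons forces a zero of order $2r$.* Put $H_t=\varphi_t*H$. Suppose that exactly $r$ neurons have parameters $(\mu,\tau)$, and fix $k$ with $1\le k\le2r$. By Proposition 8, we can choose $(a_i,b_i)$ with $m_k=\pm1$ and all the other $m_1,\dots,m_{2r}$ equal to zero. Move these neurons to $(\mu+\epsilon a_i,\ \tau+\epsilon^2b_i)$.

Expanding the characteristic functions in $\epsilon$ shows that $H$ changes by
$$\pm\frac{(-\epsilon)^k}{N\,k!}\,\varphi_\tau^{(k-1)}(x-\mu)+O(\epsilon^{k+1})$$
in $L^2$. Consequently $L$ changes by
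$$\mp\frac{2\epsilon^k}{N\,k!}\,H_\tau^{(k-1)}(\mu)+O(\epsilon^{k+1}).$$
Both signs are available, so $H_\tau^{(k-1)}(\mu)=0$. Thus $H_\tau$ has a zero of order at least $2r$ at $\mu$.

*There are not enough zeros.* Assume that $H\not\equiv0$. Then $H_t\not\equiv0$ for all $t>0$. Let $t_1<\dots<t_J$ be the distinct variances of the neurons, and let $N_j$ neurons have variance $t_j$. Let $c_0$ be the number of sign changes of $H$, and let $c_j$ be that of $H_{t_j}$.

By Proposition 2, $H_{t_j}$ has at most $c_{j-1}$ zeros, counted with multiplicity. A zero of order $k\ge2r$ contributes $k$ to that count. It contributes one sign change if $k$ is odd and none if $k$ is even, and hence at most $k-2r$. Summing over the clusters of variance $t_j$ gives $c_j\le c_{j-1}-2N_j$. Therefore
$$0\le c_J\le c_0-2N.$$
But $c_0\le2N-1$ by Proposition 7. This contradiction shows that $H\equiv0$, and identifiability completes the proof. QED.
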